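# The restart of the LLYZ conjugate gradient method need never end

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LLYZ conjugate gradient method switches to a modified restart direction whenever two consecutive gradients form an obtuse angle. We ask whether it ever switches back. Consider the exact line search near a nondegenerate minimizer with at least three distinct Hessian eigenvalues and a nonzero third derivative. We prove that asymptotically at least half of the starting points lead to a restart at every iteration $k\ge2$, and to convergence that is only linear. The proportion one half is best possible. On a strictly convex quadratic with condition number $\kappa>1$, from almost every starting point, a sufficiently small constant overshoot of the line search makes every iteration $k\ge1$ a restart. We find the exact convergence factor, which tends to the worst-case factor of steepest descent as the overshoot vanishes. Finally, on strictly convex quadratics and for a parameter range containing the published values, no strong Wolfe line search with relative errors at least $\eta$ allows more than $O(\ln^2(2\kappa K/\eta))$ consecutive conjugate steps with $\beta_k\ge1/2$ among the first $K$ iterations.

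**Keywords:** unconstrained optimization; conjugate gradient method; restart direction; strong Wolfe line search; steepest descent; convergence rate

**Mathematics Subject Classification:** 65K05, 90C06, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and write $g_k=\nabla f(x_k)$. A conjugate gradient (CG) method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$

with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The step-length is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad 0<\delta<\sigma<1.\tag{1.2}$$

On a strictly convex quadratic with the exact line search, the classical choices of $\beta_k$ all give the linear CG method [1], which terminates in at most $n$ steps.

Restarts are meant to recover this behavior near a minimizer. Crowder and Wolfe [2] and Powell [3] showed that a CG run begun with a direction other than $-g_0$ usually converges only linearly. Cohen [4] proved that resetting $d_k=-g_k$ periodically gives $n$-step quadratic convergence. Powell [5] proposed restarting when $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$.

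Later authors replaced $-g_k$ by a modified restart direction; see Kou and Dai [6], Jiang et al. [7] and Liu et al. [8]. In 2023, Li, Li, Yang and Zhang [9] combined such a direction with a sign test. Their LLYZ algorithm takes $d_0=-g_0$ and, for $k\ge1$,

$$d_k=\begin{cases}-g_k+\beta_kd_{k-1},& g_k^Tg_{k-1}\ge0,\\[1mm] -g_k+\xi\dfrac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},& g_k^Tg_{k-1}<0,\end{cases}\qquad
\beta_k=\frac{\|g_k\|^2-\mu_1\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}}{\|g_{k-1}\|^2+\mu_2|g_k^Td_{k-1}|},\tag{1.3}$$

where $\xi\in(0,1)$, $\mu_1\in[0,1]$ and $\mu_2>0$. We call step $k$ a *conjugate step* in the first case and a *restart step* in the second. The algorithm stops only if $g_k=0$.

The analysis in [9] concerns descent and $\liminf\|g_k\|=0$, and does not say which case of (1.3) occurs. This is not obvious, because linear CG has $g_k^Tg_{k-1}=0$ and so runs exactly on the boundary between the two cases. We therefore ask: **after a restart, does the method return to conjugate steps, and how long can it keep taking them?**

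For $\xi=0$ and the exact line search, a restart is always followed by a conjugate step. We show that for every $\xi\in(0,1)$ a restart can instead trigger the next one indefinitely.

The closest earlier results concern prescribed restarts on quadratics: Akaike's theorem on steepest descent [10] (see also [11]), Forsythe's study of a fixed restart length [12], and the recent resolution of his conjecture [13]. We adapt Akaike's idea of using monotone quantities to an iteration that has memory and chooses its own branch. Relaxed steepest descent, which corresponds to $\xi=0$ in Section 3, is studied in [14, 15], and we claim nothing new for it. Bao et al. [16] recently exhibited the opposite failure for Nesterov's method, a restart test that never fires. We know of no earlier result showing that a CG restart rule can perpetuate itself.

Section 2 treats nonquadratic functions under the exact line search. Section 3 treats quadratics under a small constant overshoot. Section 4 bounds runs of conjugate steps on quadratics under inexact strong Wolfe line searches. Section 5 concludes.

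## 2. Endless restarts under the exact line search

Throughout, we put

$$G_k=\|g_k\|^2,\quad u_k=\frac{g_k}{\|g_k\|},\quad \rho_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad c_k=-u_k^Tu_{k-1},\quad \chi_k=u_{k+1}^Tu_{k-1},\quad \eta_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|},$$

with $c_0=0$ and $\chi_0=1$. Thus step $k$ is a restart step exactly when $c_k>0$, and $\eta_k$ is the relative error of the line search. If $k=0$ or step $k$ is a restart step, then

$$d_k=-\|g_k\|w_k,\qquad w_k:=u_k+\xi c_ku_{k-1},\qquad D_k:=u_k^Tw_k=1-\xi c_k^2,\qquad \|w_k\|^2\le D_k.\tag{2.1}$$

**Lemma 2.1.** If $k=0$ or step $k$ is a restart step, and $g_{k+1}\ne0$, then

$$c_{k+1}=\xi\chi_kc_k+\eta_kD_k/\rho_k.\tag{2.2}$$

*Proof.* By (2.1), $g_{k+1}^Td_k=\rho_kG_k(c_{k+1}-\xi\chi_kc_k)$ and $|g_k^Td_k|=D_kG_k$. □

Under the exact line search, restarts therefore continue as long as $\chi_k>0$. Since $c_k$ decays geometrically, the steps approach those of steepest descent, whose zigzag has $\chi_k>0$. We now make this feedback precise.

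**Assumption:**

(H1) $f$ is $C^3$ near $x^*$, $\nabla f(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite. Its distinct eigenvalues are $\lambda_1<\dots<\lambda_m$, with $m\ge3$.

(H2) $\alpha_k$ is the first local minimizer of $f(x_k+\alpha d_k)$ over $\alpha>0$.

We work in a small convex component of a sublevel set on which $A/2\preceq\nabla^2f\preceq2A$. The iterates never leave it. Put

$$s_k=x_{k+1}-x_k,\quad H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\quad F_k=g_k^TA^{-1}g_k,\quad q_k=F_{k+1}/F_k,$$

so that $g_{k+1}-g_k=H_ks_k$.

**Lemma 2.2.** Let (H1) and (H2) hold. For each $q_*>0$ there are $\bar\varepsilon,C>0$ with the following property. Suppose that steps $K$ and $K+1$ are restart steps, $q_K\ge q_*$, and $\varepsilon:=c_K+\|x_K-x^*\|\le\bar\varepsilon$. Then all steps $k\ge K$ are restart steps, and $q_k$ converges to a limit that is at least $(1-C\varepsilon)q_K>0$.

*Proof.* Suppose that $k\ge K+1$, that steps $K,\dots,k$ are restart steps, and that $q_{k-1}\ge q_*/2$. Let $K\le j\le k$. By (2.2), $c_j\le\xi^{j-K}c_K$. By (2.1), $\alpha_j=D_j/(w_j^TH_jw_j)$ lies between two positive constants, and step $j$ reduces $f-f(x^*)$ by a fixed factor. So there is a fixed $\theta\in(0,1)$ such that, with $\varepsilon_j=\theta^{j-K}\varepsilon$,

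$$g_{j+1}=g_j-\alpha_jAg_j+O(\varepsilon_j)\|g_j\|,\qquad g_{j+1}^Tg_j=O(\varepsilon_j)G_j.$$

Also $G_{k-1}=O(G_k)$. Using these relations first with $j=k$ and then with $j=k-1$, we get

$$g_{k+1}^Tg_{k-1}=-\alpha_kg_k^TAg_{k-1}+O(\varepsilon_k)G_k=\Big(\frac{\alpha_k}{\alpha_{k-1}}+O(\varepsilon_k)\Big)G_k,$$

$$g_{k+1}^TA^{-1}g_{k-1}=g_k^TA^{-1}g_{k-1}+O(\varepsilon_k)G_k=(1+O(\varepsilon_k))F_k.$$

For small $\bar\varepsilon$, the first line gives $g_{k+1}\neq0$ and $\chi_k>0$. Hence step $k+1$ is a restart step by (2.2).

The second line and the Cauchy–Schwarz inequality give $q_k\ge(1-C_1\varepsilon_k)q_{k-1}$. Since $\sum\varepsilon_j=O(\varepsilon)$, we obtain $q_k\ge(1-C\varepsilon)q_K\ge q_*/2$, which closes the induction.

Finally, $q_k/\prod_{K<j\le k}(1-C_1\varepsilon_j)$ is nondecreasing and bounded, so $q_k$ converges. □

Bars will denote the quantities of linear CG applied to $\frac12z^TAz$ from $z_0=v$. Let $T=\nabla^3f(x^*)$, and for $v\ne0$ not an eigenvector define

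$$\tau(v)=T[\bar s_0,\bar s_1,\bar s_0+\bar s_1].$$

This is an odd rational function of $v$.

**Lemma 2.3.** If $T\ne0$, then $\tau\not\equiv0$.

*Proof.* Suppose $\tau\equiv0$. Let $e,e'$ be unit eigenvectors for eigenvalues $\lambda\ne\lambda'$, and let $v=te+t'e'$ with $tt'\neq0$. Then $\bar s_0$ is parallel to $Av$, $\bar s_1$ is conjugate to it, and $\bar s_0+\bar s_1=-v$. Hence

$$T[\lambda te+\lambda't'e',\ \lambda'^2t'e-\lambda^2te',\ te+t'e']=0.$$

The coefficients of $t^3$ and $t'^3$ give $T[e,e,e']=T[e,e',e']=0$. The coefficient of $t^2t'$ then gives $T[e,e,e]=0$. By polarization, $T$ vanishes on any three eigenvectors two of which share an eigenvalue.

Now let $e,e',e''$ be unit eigenvectors for $\lambda<\lambda'<\lambda''$. Take $\bar g_0=e+t(e'+e'')$ and let $t\to0$. Then $\bar\alpha_0=1/\lambda+O(t^2)$, $\bar\alpha_1\to\alpha\in(0,1/\lambda']$, and

$$\bar s_1=\frac{\bar\alpha_1t}{\lambda}\big((\lambda'-\lambda)e'+(\lambda''-\lambda)e''\big)+O(t^2).$$

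Therefore

$$\tau(v)=\frac{2\alpha t^2}{\lambda^3}\big[(\lambda'-\lambda)+(\lambda''-\lambda)-\alpha(\lambda'-\lambda)(\lambda''-\lambda)\big]T[e,e',e'']+o(t^2).$$

The bracket is positive because $\alpha(\lambda'-\lambda)<1$. Thus $T[e,e',e'']=0$, and so $T=0$. □

The next lemma is Akaike's bound, checked for the starting points that we need. Put

$$\Gamma=\max_i\frac{(\lambda_i-\lambda_1)(\lambda_m-\lambda_i)}{\lambda_1\lambda_m}>0.$$

**Lemma 2.4.** Minimize $\frac12z^TAz$ from $v$ by two CG steps followed by exact steepest descent. For almost every $v$, the ratios $\hat q_k$ of successive function values tend to a limit $\hat q\ge\Gamma/(\Gamma+2)$.

*Proof.* Let $i$ attain the maximum in $\Gamma$. If $v$ has a nonzero component in every eigenspace, the two extreme components of the gradient never vanish, since all zeros of the residual polynomials lie in $(\lambda_1,\lambda_m)$.

The factor that multiplies the $i$th component in $k$ steps is a rational function of $v$. We check that it is not identically zero. Restrict to the span of three eigenvectors for $\lambda_1,\lambda_i,\lambda_m$. Any $y$ with three nonzero coordinates is parallel to $\bar g_2$ if we take $\bar g_0\perp y,Ay$. Choose $y$ close to a vector of the extreme eigenplane whose Rayleigh quotient differs from $\lambda_1,\lambda_m,\lambda_i$ and $\lambda_1+\lambda_m-\lambda_i$. Then the first $k$ steepest descent step-lengths differ from $1/\lambda_i$. So for almost every $v$ the $i$th component never vanishes.

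Akaike's theorem [10, 11] states that, when both extreme components are nonzero, the normalized gradients of even and odd index converge to two orthogonal vectors of the plane spanned by those components. Neither limit is an eigenvector. The reciprocal step-lengths thus have alternating limits $a,a'$ with $a+a'=\lambda_1+\lambda_m$, and $\hat q=1-\lambda_1\lambda_m/(aa')$.

The limiting two-step multiplier $(1-\lambda/a)(1-\lambda/a')$ equals $\hat q$ at $\lambda_1$ and $\lambda_m$, and equals $\hat q-(1-\hat q)\Gamma$ at $\lambda_i$. The $i$th component does not become dominant, so $\hat q-(1-\hat q)\Gamma\ge-\hat q$. □

**Theorem 2.1.** Let (H1) and (H2) hold, and start the LLYZ algorithm at $x_0=x^*+rv$ with $r>0$.

(i) Let $v$ have a nonzero component in every eigenspace of $A$, and let $r$ be sufficiently small. If any of the steps $1,\dots,m-1$ is a restart step, then all later steps are restart steps, and

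$$q(r,v)=\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}$$

exists and is positive.

(ii) Let $T\ne0$. For almost every $v$ with $\tau(v)<0$ and all sufficiently small $r$, every step $k\ge2$ is a restart step, and

$$\liminf_{r\to0}q(r,v)\ge\frac{\Gamma}{\Gamma+2}.\tag{2.3}$$

Consequently, the proportion of points in the ball $\|x_0-x^*\|\le r$ from which every step $k\ge2$ is a restart step has lower limit at least $1/2$ as $r\to0$.

*Proof.* (i) The functions $r^{-2}(f(x^*+rz)-f(x^*))$ tend to $\frac12z^TAz$ in $C^2$ on bounded sets, and the algorithm commutes with this rescaling. The vectors $\bar g_0,\dots,\bar g_{m-1}$ are nonzero and mutually orthogonal. So, up to the first restart, the rescaled iterates converge to those of linear CG.

Step 1 is a conjugate step because $c_1=0$. Fix $K\in\{2,\dots,m-1\}$, and let $r\to0$ through values for which the first restart is at step $K$. Then $c_K\to0$, $d_K/r\to-\bar g_K$, and $g_{K+1}/r\to\hat g=\bar g_K-\hat\alpha A\bar g_K$ with $\hat\alpha>0$. The orthogonality relations of linear CG give

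$$\hat g^T\bar g_{K-1}=\hat\alpha\|\bar g_K\|^2/\bar\alpha_{K-1}>0.$$

So, for small $r$, $\chi_K>0$ and $q_K$ is bounded away from zero. Step $K+1$ is a restart step by (2.2), and Lemma 2.2 applies.

(ii) We have $\beta_1=G_1/G_0$, so $s_0^TH_0d_1=(g_1-g_0)^Td_1=0$. Therefore

$$g_2^Tg_1=\beta_1(g_2-g_1)^Td_0=\frac{\beta_1}{\alpha_0}s_0^T(H_1-H_0)s_1=\frac{\bar\beta_1}{2\bar\alpha_0}r^3\big(\tau(v)+o(1)\big).$$

If $\tau(v)<0$, part (i) applies with $K=2$. For each fixed $j\ge2$ we have $c_j\to0$ and $q_j\to\hat q_j>0$ as $r\to0$. Lemma 2.2 with $K=j$ gives $\liminf_{r\to0}q(r,v)\ge\hat q_j$. Letting $j\to\infty$ and using Lemma 2.4 proves (2.3).

By Lemma 2.3 and the oddness of $\tau$, the set $\{\tau<0\}$ fills exactly half of the unit ball. Fatou's lemma gives the last assertion. □

If the midpoint of $[\lambda_1,\lambda_m]$ is an eigenvalue and $\kappa=\lambda_m/\lambda_1$, the right side of (2.3) is at least $1-8/\kappa$. This is the order of steepest descent, however small $\xi>0$ is. The next result shows that $1/2$ cannot be increased.

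**Theorem 2.2.** Let $f(x)=\frac12\sum_{i=1}^n\lambda_i(x^{(i)})^2+\frac16(x^{(1)})^3$, where $n\ge3$ and $1=\lambda_1<\dots<\lambda_n\le1.1$. Let (H2) hold, and let $v$ have nonzero coordinates with $v^{(1)}<0$. For all small $r>0$, the LLYZ algorithm started at $rv$ never takes a restart step.

*Proof.* Put $J_k=g_k^Tg_{k-1}/(\alpha_{k-1}G_{k-1})$, so that $J_1=0$, and

$$\Delta_k=s_{k-1}^T(H_k-H_{k-1})s_k=\tfrac12s_{k-1}^{(1)}s_k^{(1)}\big(s_{k-1}^{(1)}+s_k^{(1)}\big).$$

Suppose that steps $1,\dots,k$ are conjugate steps. Then

$$g_{k+1}^Tg_k=\frac{\beta_k}{\alpha_{k-1}}s_{k-1}^TH_ks_k,\qquad s_{k-1}^TH_{k-1}d_k=(1-\mu_1\rho_{k-1})g_k^Tg_{k-1}.$$

Hence

$$J_{k+1}=(1-\mu_1|c_k|)\Big[(1-\mu_1\rho_{k-1})J_k+\frac{\Delta_k}{\alpha_k\alpha_{k-1}G_{k-1}}\Big].\tag{2.4}$$

We first show by induction that $\rho_k\le1/4$ as long as no restart occurs. Suppose that $\rho_j\le1/4$ for $j<k$. From $\|d_j\|^2=G_j+\beta_j^2\|d_{j-1}\|^2$ we get $\|d_j\|^2\le\frac{16}{15}G_j$ for $j\le k$. Thus $|c_{j+1}|\le1/4$, and $\alpha_j$ lies between two positive constants.

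In (2.4), the coefficient of $J_k$ then lies in $[9/16,1]$ and the other term is $O(\|g_k\|)$. So $|J_{k+1}|=O(r)$, uniformly in $k$. Since $g_{k+1}^Ts_k=0$, for small $r$ we have

$$G_{k+1}-g_{k+1}^Tg_k=g_{k+1}^T(H_k-I)s_k\le\tfrac18\|g_{k+1}\|\|g_k\|.$$

Hence $\rho_k^2\le\rho_k/8+O(r)$, which gives $\rho_k\le1/4$.

It remains to show that $J_k>0$ for $k\ge2$. The residual polynomials of linear CG of degree below $n$ are positive at $\lambda_1$. So $\bar g_k^{(1)}<0$ and $\bar s_k^{(1)}>0$ for $k<n$. For small $r$ it follows that $\Delta_1,\dots,\Delta_{n-1}$ are positive and of order $r^3$. By (2.4), $J_2,\dots,J_n$ are positive and of order $r$. Moreover $\|g_n\|=o(r)$, because $\bar g_n=0$. For $k\ge n$, (2.4) gives inductively

$$(16/9)^{k+1-n}J_{k+1}\ge J_n-C\|g_n\|\sum_{j\ge0}(4/9)^j>0.\qquad\square$$

## 3. Endless restarts under a small overshoot

From now on $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is positive definite with extreme eigenvalues $\lambda_1\le\lambda_m$, and $\kappa=\lambda_m/\lambda_1$. In this section

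$$\alpha_k=(1+\eta)\frac{|g_k^Td_k|}{d_k^TAd_k},\tag{3.1}$$

so that $\eta_k=\eta$. These steps satisfy (1.2) when $0\le\eta\le\min\{\sigma,1-2\delta\}$. For $\eta=0$ the LLYZ algorithm is linear CG and terminates.

**Theorem 3.1.** For every $\xi\in(0,1)$ and $\nu>0$ there is $\bar\eta=\bar\eta(\xi,\nu)>0$, independent of $n$ and $A$, with the following property. Suppose that $g_0$ has nonzero components in both extreme eigenspaces and that

$$\|Au_0-(u_0^TAu_0)u_0\|\ge\nu\lambda_m.\tag{3.2}$$

If (3.1) holds with $0<\eta\le\bar\eta$, then every step $k\ge1$ is a restart step. Moreover $(\rho_k,c_k)\to(\rho,c)$, the unique solution of

$$\frac{1+\rho}{1-\rho}=\kappa\,\frac{1-\xi c}{1+\xi c},\qquad(1-\xi)c\rho=\eta(1-\xi c^2),\qquad0<c\le\frac{4\eta}{\nu(1-\xi)}.\tag{3.3}$$

In particular, $1-\rho=\frac2{\kappa+1}(1+O(\eta))$, with a constant depending only on $\xi$ and $\nu$.

When $\kappa>1$, almost every $x_0$ satisfies the hypotheses for some $\nu>0$. Since no conjugate step occurs, the theorem holds for any formula for $\beta_k$.

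*Proof.* Scale $f$ so that $\lambda_m=1$. All constants below depend only on $\xi$ and $\nu$. Put

$$a_k=1/\alpha_k,\quad b_k=\rho_k/\alpha_k,\quad p_k=c_k/\eta,\quad h_k=u_{k+1}-u_{k-1},\quad h_0=0,\quad P=\frac4{\nu(1-\xi)}.$$

Thus $\chi_k=1-\|h_k\|^2/2$. As long as only restart steps are taken, (2.1), (2.2) and (3.1) give

$$Aw_k=a_ku_k-b_ku_{k+1},\qquad N_k:=p_{k+1}-\xi\chi_kp_k=\frac{D_ka_k}{b_k}=\frac{w_k^TAw_k}{(1+\eta)b_k},\tag{3.4}$$

with $a_k\le1$ and $b_k\le2$. We also have $u_k^Tw_{k-1}=-\eta N_{k-1}$ and $u_{k-1}^Tw_k=-(1-\xi)c_k$. So the symmetry $w_{k-1}^TAw_k=w_k^TAw_{k-1}$ reads

$$b_ku_{k+1}^Tw_{k-1}+\eta a_kN_{k-1}=b_{k-1}D_k+(1-\xi)a_{k-1}c_k.\tag{3.5}$$

**Step 1: the induction.** We claim that for every $K\geq0$,

$$b_k\ge\nu/2\quad\text{and}\quad0<p_{k+1}\le P\qquad(0\le k\le K).\tag{3.6}$$

For $K=0$ this follows from $b_0=\|(A-a_0I)u_0\|\ge\nu$ and $p_1=a_0/b_0$.

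Assume (3.6) for $K-1$. Then (3.5) shows that $g_{K+1}\ne0$ and $b_K\chi_K=b_{K-1}+O(\eta)\ge\nu/4$. Hence $\chi_K>0$ and $b_K\ge\nu/4$, and (3.4) gives $0<p_{K+1}\le\xi P+4/\nu=P$. Steps 2 and 3 improve $b_K\ge\nu/4$ to $b_K\ge\nu/2$.

**Step 2: the change in $\ln b_k$.** For $1\le k\le K$, equation (3.5) can be written as $b_kU_k=b_{k-1}V_k$, where

$$U_k=\chi_k+\xi c_{k-1}u_{k+1}^Tu_{k-2}+\frac{\eta N_kN_{k-1}}{D_k},\qquad V_k=D_k+\frac{\eta(1-\xi)p_kN_{k-1}}{D_{k-1}}.$$

In particular $U_k>0$. The middle term of $U_k$ is zero for $k=1$. For $k\ge2$ we have

$$u_{k+1}^Tu_{k-2}=-c_{k+1}+c_k-c_{k-1}-h_k^Th_{k-1}.$$

Write $(x,y,z)=(p_{k-1},p_k,p_{k+1})$. Then

$$U_k=U-\tfrac12\|h_k\|^2+O(\eta)(\|h_k\|^2+\|h_{k-1}\|^2),\qquad V_k=V+O(\eta)\|h_{k-1}\|^2,\tag{3.7}$$

where

$$U=1-\xi\eta^2x(x-y+z)+\frac{\eta(z-\xi y)(y-\xi x)}{1-\xi\eta^2y^2},\qquad V=1-\xi\eta^2y^2+\frac{\eta(1-\xi)y(y-\xi x)}{1-\xi\eta^2x^2}.$$

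Note that $U=V$ when $x=y=z$. Therefore

$$\ln(V/U)=\eta(y-\xi x)(y-z)+\eta^2W(x,y,z;\eta),$$

where $W$ is smooth on $[0,P]^3\times[0,\bar\eta]$ and vanishes when $x=y=z$.

Let $\phi$ and $\psi$ be primitives of $y\mapsto W_x(y,y,y;\eta)$ and $y\mapsto W_z(y,y,y;\eta)$ that vanish at $0$. Taylor's formula gives

$$W=\phi(x)-\phi(y)+\psi(z)-\psi(y)+O\big((x-y)^2+(z-y)^2\big).$$

Also,

$$2(y-\xi x)(y-z)=(y-z)^2+\xi(x-y)^2-\xi(x-z)^2+(1-\xi)(y^2-z^2).$$

Define

$$S_1=\sum_{k=1}^K\|h_k\|^2,\qquad S_2=\sum_{k=1}^K(p_{k+1}-p_k)^2,\qquad S_3=\sum_{k=1}^K(p_{k+1}-p_{k-1})^2.$$

We sum $\ln(V_k/U_k)$, using (3.7) and $\ln U_k\le\ln U+(U_k-U)/U$. The terms in $\phi$, $\psi$ and $y^2-z^2$ telescope, and we obtain

$$\ln\frac{b_K}{b_0}\ge(\tfrac12-C\eta)S_1+\eta(\tfrac12-C\eta)S_2-\frac{\xi\eta}2S_3-C\eta.\tag{3.8}$$

**Step 3: control of $S_3$.** Since $b_k-b_{k-1}=b_k(V_k-U_k)/V_k$, (3.7) gives

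$$|b_k-b_{k-1}|\le C\sum_{j=k-1}^k\big(\|h_j\|+\eta|p_{j+1}-p_j|\big).\tag{3.9}$$

For $k\ge2$,

$$w_k-w_{k-2}=h_{k-1}+\xi\eta(p_k-p_{k-2})u_{k-1}+\xi c_{k-2}h_{k-2}.$$

Comparing the expressions (3.4) for $N_k$ and $N_{k-2}$ therefore gives

$$|p_{k+1}-p_{k-1}|\le\xi|p_k-p_{k-2}|+C\sum_{j=k-2}^k\big(\|h_j\|+\eta|p_{j+1}-p_j|\big),\qquad2\le k\le K.$$

As $\xi<1$, Minkowski's inequality yields $S_3\le C(1+S_1+\eta^2S_2)$. For small $\bar\eta$, (3.8) becomes

$$\ln(b_K/b_0)\ge\tfrac14S_1+\tfrac14\eta S_2-C\eta.\tag{3.10}$$

Thus $b_K\ge\nu e^{-C\eta}\ge\nu/2$. This proves (3.6), so every step $k\ge1$ is a restart step.

**Step 4: convergence.** Since $b_K\le2$, (3.10) bounds $S_1$ and $S_2$ uniformly in $K$. So $h_k\to0$. By (3.4) and (3.9), the successive differences of $(a_k,b_k,c_k)$ also tend to zero.

Any limit point $(u,u',a,b,c)$ of $(u_k,u_{k+1},a_k,b_k,c_k)$ therefore satisfies $u^Tu'=-c$ and

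$$A(u+\xi cu')=au-bu',\qquad A(u'+\xi cu)=au'-bu,\qquad(1-\xi)cb=\eta(1-\xi c^2)a.\tag{3.11}$$

The nonzero vectors $u+u'$ and $u-u'$ are then eigenvectors, with eigenvalues

$$\lambda'=\frac{a-b}{1+\xi c},\qquad\lambda''=\frac{a+b}{1-\xi c}.\tag{3.12}$$

For given $\lambda',\lambda''$, (3.12) makes $a$ and $b$ affine functions of $c$. On $[0,P\eta]$, the function $(1-\xi)cb-\eta(1-\xi c^2)a$ has derivative at least $(1-\xi)\nu/2-C\eta>0$. Hence the pair $(\lambda',\lambda'')$ determines $(a,b,c)$.

The bounded sequence $(a_k,b_k,c_k)$ thus has finitely many limit points and vanishing increments. So it converges.

**Step 5: identification of $\lambda'$ and $\lambda''$.** Let $R_k=u_k^TAu_k$. By (3.4), $R_k=a_k+O(\eta)$ and $\|Au_k-R_ku_k\|=b_k+O(\eta)\ge\nu/3$. Since

$$\|Au_k-R_ku_k\|^2\le(\lambda_m-R_k)(R_k-\lambda_1)$$

and each factor is at most $1$, both $a_k-\lambda_1$ and $\lambda_m-a_k$ are at least $\nu^2/10$.

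Let $\lambda\in\{\lambda_1,\lambda_m\}$, and take an eigenvector $e$ for $\lambda$ with $e^Tg_0\ne0$. By (3.4), the ratios $t_k=e^Tu_{k+1}/e^Tu_k$ satisfy

$$b_kt_k=a_k-\lambda-\xi c_k\lambda/t_{k-1},$$

where the last term is absent for $k=0$. For small $\bar\eta$, induction shows that $|t_k|\ge\nu^2/40$, with $t_k>0$ for $\lambda_1$ and $t_k<0$ for $\lambda_m$. On the corresponding half-line, the recursion is a uniform contraction with convergent coefficients. So $t_k$ tends to a limit $t$, and $|t|\le1$ because $e^Tu_k$ is bounded. Moreover,

$$\lambda=\frac{a-bt}{1+\xi c/t}.$$

On each of $[\nu^2/40,1]$ and $[-1,-\nu^2/40]$, the right side has derivative $-b+O(\eta)<0$. Its values at $t=1$ and $t=-1$ are $\lambda'$ and $\lambda''$. Thus $\lambda_1\ge\lambda'$ and $\lambda_m\le\lambda''$, which forces $\lambda'=\lambda_1$ and $\lambda''=\lambda_m$.

With $\rho=b/a$, equations (3.11) and (3.12) give (3.3). Uniqueness was shown in Step 4. □

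## 4. Conjugate steps under the strong Wolfe line search

By (2.2), a line search that stops short can end a run of restarts. We now allow errors of either sign and show that the method still cannot sustain conjugate steps with a large parameter $\beta_k$.

**Assumption:**

(H3) $\sigma<1/2$, and with $\bar\sigma=\sigma/(1-\sigma)$ the number $\beta_*\in(0,1)$ satisfies

$$\beta_*+\mu_1\sqrt{\beta_*}>1,\qquad\gamma_*(1+\mu_2\beta_*)>1,\qquad\text{where }\gamma_*=\frac{1-\mu_1\bar\sigma/\sqrt{\beta_*}}{1+\mu_2\bar\sigma}.$$

The values $\mu_1=0.78$, $\mu_2=1.5$, $\sigma=0.1$ used in [9] satisfy (H3) with $\beta_*=1/2$. The two left sides then exceed $1.05$ and $1.31$.

Put $E_k=g_{k+1}^Td_k/G_k$ and $M_k=g_{k+1}^Tg_k/G_k$. For a conjugate step $k$, put

$$\gamma_k=\frac{\beta_k}{\rho_{k-1}^2}=\frac{1-\mu_1M_{k-1}/\rho_{k-1}}{1+\mu_2|E_{k-1}|}\in[0,1],\qquad Y_k=\frac{\alpha_k\beta_kd_k^TAd_{k-1}}{G_k}.$$

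The first lemma is the standard argument of [17], also used in [9].

**Lemma 4.1.** Let (1.2) hold with $\sigma<1/2$, scale $f$ so that $\lambda_1=1$, and let $\zeta=\min\{1-\xi,1-\bar\sigma\}$. Then $-g_k^Td_k\ge\zeta G_k$, $|E_k|\le\bar\sigma$, $G_k\le\kappa G_i$ for $i\le k$, and

$$\frac{\zeta}{6\kappa^2(k+1)}\le\alpha_k\le\frac2\zeta.$$

*Proof.* The ratio $-g_k^Td_k/G_k$ equals $1-\gamma_kE_{k-1}$ at a conjugate step and $D_k$ otherwise. By induction it lies in $[\zeta,1+\bar\sigma]$, and $|E_k|\le\sigma(1+\bar\sigma)=\bar\sigma$. The decrease of $f$ gives $G_k\le\kappa G_i$.

For both kinds of step,

$$\frac{\|d_k\|^2}{G_k^2}\le\frac3{G_k}+\frac{\|d_{k-1}\|^2}{G_{k-1}^2}.$$

Hence $\zeta^2G_k\le\|d_k\|^2\le3\kappa(k+1)G_k$. The bounds on $\alpha_k$ follow from $\alpha_kd_k^TAd_k=(1+\eta_k)|g_k^Td_k|$. □

**Lemma 4.2.** If step $k$ is a conjugate step, then

$$M_k+E_k=\gamma_kE_{k-1}+Y_k.\tag{4.1}$$

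If step $k-1$ is also a conjugate step and $\beta_k>0$, then

$$Y_k=\omega_k(Y_{k-1}-\ell_{k-1}),\tag{4.2}$$

where

$$\omega_k=\gamma_k\beta_k\frac{\alpha_k}{\alpha_{k-1}},\qquad \ell_{k-1}=\Big(1-\frac{1-\mu_1\rho_{k-1}}{\beta_k}\Big)M_{k-1}+\mu_2|E_{k-1}|.$$

*Proof.* Dividing $g_{k+1}^T(g_k+d_k)=\beta_k(g_k+\alpha_kAd_k)^Td_{k-1}$ by $G_k$ gives (4.1). Next, $\alpha_{k-1}Ad_{k-1}=g_k-g_{k-1}$ gives

$$\frac{\alpha_{k-1}d_k^TAd_{k-1}}{G_{k-1}}=M_{k-1}+(\beta_k-\rho_{k-1}^2)+\beta_k(E_{k-1}-\gamma_{k-1}E_{k-2}).$$

By (1.3), $\beta_k-\rho_{k-1}^2=-\mu_1\rho_{k-1}M_{k-1}-\mu_2\beta_k|E_{k-1}|$. By (4.1), the last bracket equals $Y_{k-1}-M_{k-1}$. So the right side is $\beta_k(Y_{k-1}-\ell_{k-1})$, which proves (4.2). □

**Theorem 4.1.** Let $f$ be a strictly convex quadratic, let (H3) hold, and let the step-lengths be any that satisfy (1.2). Suppose that steps $j,\dots,K$ are conjugate steps with $\beta_k\ge\beta_*$ and $|\eta_k|\ge\eta>0$. Then

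$$K-j+1\le C\ln^2\frac{2\kappa K}{\eta},$$

where $C$ depends only on $\xi,\mu_1,\mu_2,\sigma$ and $\beta_*$.

*Proof.* Let $\Lambda=\ln(2\kappa K/\eta)>1$, and consider the indices $j\le k<K$. For these, $M_k\ge0$, $\rho_k\ge\sqrt{\beta_*}$ and $\zeta\eta\le|E_k|\le\bar\sigma$. By (H3),

$$\ell_k\ge\vartheta M_k+\mu_2|E_k|>0,\qquad\vartheta:=\min\Big\{\mu_2,\ 1-\frac{1-\mu_1\sqrt{\beta_*}}{\beta_*}\Big\}>0.\tag{4.3}$$

Call $k$ *regular* if $\alpha_k\ge\alpha_{k-1}/2$. By Lemma 4.1, at most $O(\Lambda)$ consecutive indices fail to be regular.

By (4.2), once $Y_k\le0$, it stays so. By (4.1), once $Y_k\le0$ and $E_k<0$, both inequalities persist. The indices therefore split into three consecutive intervals, possibly empty, which we bound in turn.

**Case (i): the interval where $Y_k>0$.** By (4.2), the numbers $Z_k=Y_k/(\alpha_kG_k)$ satisfy

$$Z_k=\gamma_k^2(1-\ell_{k-1}/Y_{k-1})Z_{k-1}\le Z_{k-1}.$$

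Let $k$ be regular and interior to the interval. By (4.1) and (4.3), $\vartheta Y_k\le\ell_k+\ell_{k-1}$. So at least one of the following holds:

- $\gamma_k\le1/2$;
- $\ell_k\ge\vartheta Y_k/2$;
- $\gamma_k>1/2$ and $\ell_{k-1}\ge\vartheta Y_k/2\ge(\vartheta\beta_*/8)(Y_{k-1}-\ell_{k-1})$.

In each case $Z_{k+1}/Z_{k-1}$ is at most a constant less than one.

On the other hand, $Y_j\le\sqrt\kappa+2$ by (4.1). Also $Y_k>\ell_k\ge\mu_2\zeta\eta$ at every index of the interval except possibly the last. For those indices, Lemma 4.1 gives $Z_j/Z_k\le e^{C\Lambda}$. So the interval contains $O(\Lambda)$ regular indices and has length $O(\Lambda^2)$.

**Case (ii): the interval where $Y_k\le0<E_k$.** If $k-1$ and $k$ both belong to it, (4.1)–(4.3) give

$$0<E_k\le\gamma_k\Big(1-\mu_2\beta_k\frac{\alpha_k}{\alpha_{k-1}}\Big)E_{k-1}.$$

Thus $E_k$ decreases, and $E_k\le(1-\mu_2\beta_*/2)E_{k-1}$ when $k$ is regular. Since $\zeta\eta\le E_k\le\bar\sigma$, the length is again $O(\Lambda^2)$.

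**Case (iii): the interval where $Y_k\le0$ and $E_k<0$.** If $k-1$ and $k$ both belong to it, then

$$|E_k|\ge M_k+\gamma_k\Big(1+\mu_2\beta_*\frac{\alpha_k}{\alpha_{k-1}}\Big)|E_{k-1}|.\tag{4.4}$$

In particular $M_k\le\bar\sigma$, so $\gamma_{k+1}\ge\gamma_*$. Multiply (4.4) over the $p$ indices of the interval that follow the first two. The inequality $\prod(1+t_i)\ge(1+(\prod t_i)^{1/p})^p$ and Lemma 4.1 give

$$\frac{\bar\sigma}{\zeta\eta}\ge\Big[\gamma_*\big(1+\mu_2\beta_*e^{-C\Lambda/p}\big)\Big]^p.$$

By (H3), the bracket exceeds a constant greater than one once $p/\Lambda$ is large. Hence $p=O(\Lambda)$. Adding the three lengths completes the proof. □

For comparison, let $A=\operatorname{tridiag}(-1,2,-1)$ and let $g_0$ be the first coordinate vector. The exact line search gives $\beta_k=k^2/(k+1)^2$ for $k<n$. There are then $n-3\asymp\sqrt\kappa$ consecutive conjugate steps with $\beta_k\ge1/2$. With the parameter values above and relative errors of at least $n^{-100}$, Theorem 4.1 allows only $O(\ln^2n)$ such consecutive steps in the first $n$ iterations.

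## 5. Conclusions

The restart of the LLYZ algorithm can be permanent. Under the exact line search, this happens from asymptotically at least half of the points near a minimizer that satisfies (H1) and has a nonzero third derivative, and one half is sharp. On quadratics, under the hypotheses of Theorem 3.1, an arbitrarily small constant overshoot replaces finite termination by nearly the worst rate of steepest descent. Under (H3), strong Wolfe errors of either sign that are bounded away from zero allow only polylogarithmic runs of conjugate steps with $\beta_k\ge\beta_*$ on quadratics.

All three effects come from placing the threshold of the test at zero, where linear CG itself operates. A test with a positive tolerance, such as Powell's [5], does not fire on the small values of $c_k$ that sustain the restarts in Sections 2 and 3.

Theorem 4.1 bounds the length of runs and gives no lower bound on the total number of iterations. The convergence rate under errors of varying sign remains open, and our results do not contradict the experiments in [9].

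## Use of AI tools declaration

This article was written by an AI system. It reports no numerical experiments.
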